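# Two-Stage Submodular Maximization over $p$-Systems: The Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage submodular maximization asks for a small subset of the ground set on which each of many submodular functions still has a good feasible solution. Stan et al. (2017) gave a $\frac12(1-e^{-2})$ approximation for monotone functions under a matroid constraint. Their method and its extensions rely on exchanging elements, and it can fail badly without an exchange property.

We give a polynomial-time algorithm with ratio $\frac{1-e^{-(p+1)}}{p+1}-\epsilon$ for arbitrary $p$-systems. For every integer $p\ge2$, we prove that this ratio is optimal unless $\mathrm{NP}=\mathrm{RP}$, even for $p$-extendible systems. We also determine the optimal ratio for additive functions, $\frac{1-e^{-p}}{p}$, and the exact benefit of enlarging the reduced ground set by any constant factor.

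## 1. Introduction

A system that serves many users from one large catalogue can save time by first reducing the catalogue to $\ell$ items, and then solving each user's problem on those items alone. Choosing the $\ell$ items is the *two-stage submodular maximization* problem of Balkanski et al. (2016). The main theorem of Stan et al. (2017) states that their algorithm ReplacementGreedy achieves the ratio $\frac12(1-e^{-2})$ when each user must receive an independent set of a matroid.

Many constraints are not matroids, for example overlapping quotas or pairwise conflicts between items. The standard general model for them is a *$p$-system*, with matroids being the case $p=1$. For a single function, the greedy algorithm handles all $p$-systems. To our knowledge, no corresponding result was known for the two-stage problem.

We extend the theorem of Stan et al. to every $p$-system and prove a matching hardness result. The table gives the optimal ratios when the algorithm may keep $\beta\ell$ items and is compared with the best $\ell$ items. The usual problem is $\beta=1$.

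| Functions | Optimal ratio | Algorithm | NP-hardness |
|---|---|---|---|
| monotone submodular | $\dfrac{1-e^{-\beta(p+1)}}{p+1}$ | all $p\ge1$ | integers $p\ge2$ |
| additive | $\dfrac{1-e^{-\beta p}}{p}$ | all $p\ge1$ | integers $p\ge1$ |

The main new tool is a rounding procedure that inserts items greedily, without exchanges. It uncovers a random sample in an adaptive order, chosen so that the items blocked by an insertion can always be charged to the items inserted so far.

**Related work** Balkanski et al. (2016) treated cardinality constraints, and we use the coupling constraints of their relaxation. Yang et al. (2021) obtained the ratio $\frac{1-e^{-(p+1)}}{p+1}$ for constraints with a $p$-fold exchange property; see Table 1 of Nikolaou et al. (2025). This is the closest earlier result. The constant is therefore not new. Our contribution is to attain it without an exchange property and to show that it is then optimal. Streaming, non-monotone and online variants were studied by Mitrovic et al. (2018), Tang (2023) and Nikolaou et al. (2025). The last of these also combines online gradient methods with rounding.

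For one function, greedy gives $1/(p+1)$ on $p$-systems (Fisher et al., 1978; Calinescu et al., 2011), and polynomially many queries cannot beat $1-e^{-1/p}$ on $p$-extendible systems (Feldman et al., 2017). For additive functions on $p$-systems, Yan (2011) showed that independent sampling preserves a $1/(p+1)$ fraction of the value, and sometimes only $O(\log p/p)$. Theorem 2 closes this gap. For the subclass of $p$-matchoids, MacRury et al. (2026) obtain $(1-e^{-p})/p$ by random-order contention resolution.

We borrow several ideas. For additive functions, our priorities resemble the perturbed weights of Aggarwal et al. (2011). Crediting an item with its marginal value against the whole sample is standard in contention resolution (Chekuri et al., 2014). Our reweighted gradient follows the non-oblivious method of Filmus & Ward (2014) and Zhang et al. (2022). The hardness proof adapts the reduction of Feige (1998).

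## 2. Problem Setup

Let $\Omega$ be a ground set of $n$ items, and let $\mathcal I\subseteq2^\Omega$ be nonempty and closed under taking subsets. Members of $\mathcal I$ are called independent. Write $\mathcal I(S)=\{T\in\mathcal I:T\subseteq S\}$. A *base* of $S$ is a maximal member of $\mathcal I(S)$. The family $\mathcal I$ is a *$p$-system* if $|O|\le p|B|$ for every $S\subseteq\Omega$, every base $B$ of $S$ and every $O\in\mathcal I(S)$.

We are given an integer $\ell\ge1$, value oracles for monotone submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_+$, and independence oracles for $p$-systems $\mathcal I_1,\dots,\mathcal I_m$. The objective and its optimum are
$$G_m(S)=\frac1m\sum_{i=1}^m\max_{T\in\mathcal I_i(S)}f_i(T),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G_m(S).$$
We write $\Delta(x,A)=f(A\cup\{x\})-f(A)$, and $\Delta_i$ when $f=f_i$.

**Special cases.** Stan et al. (2017) consider the case in which all $\mathcal I_i$ equal one matroid. A family is *$p$-extendible* (Mestre, 2006) if, whenever $A\subseteq B\in\mathcal I$, $x\notin B$ and $A\cup\{x\}\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)\cup\{x\}\in\mathcal I$. Intersections of $p$ matroids are $p$-extendible, and $p$-extendible families are $p$-systems (see Calinescu et al., 2011).

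**Normalization.** Subtracting $f_i(\emptyset)$ only makes approximation harder, so we assume $f_i(\emptyset)=0$. We let $f_i$ ignore each item $x$ with $\{x\}\notin\mathcal I_i$, which changes no feasible value. Unless all functions vanish, we scale them so that $\max_{i,x}f_i(\{x\})=1$. Then all marginal values lie in $[0,1]$, and $\mathrm{OPT}\ge1/m$.

Throughout, $\beta\ge1$ and
$$\alpha=\frac{1-e^{-\beta q}}{q},\qquad q=\begin{cases}p+1&\text{in the submodular case,}\\ p&\text{in the additive case.}\end{cases}$$

## 3. Limits of Approximation

We first show why a new algorithm is needed. ReplacementGreedy keeps a feasible set $T_i$ for each function. In each round it adds to $S$ the item whose insertion into these sets, after any necessary evictions, has the largest total gain.

**Bad Example.** Let $m=r+1$ and $\ell=2rm$. Take disjoint sets $A,O_1,\dots,O_m$, each of size $2r$. Call a set independent if it has at most $r$ items or lies inside one of these sets. This is a 2-system, since a base of $S$ either equals $S$ or has at least $r$ items. Let $f_i$ be additive, with weight $1$ on $A$, weight $r$ on $O_i$ and weight $0$ elsewhere.

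The first $2r$ rounds select $A$, because each of its items gains $m>r$. From then on, inserting an item of $O_i$ into $T_i=A$ requires at least $r+1$ evictions, so no $T_i$ changes again. The algorithm's sets have value $2r$, and ties can be broken so that $S=A$. Since $\mathrm{OPT}\ge2r^2$, replacement gives no constant ratio, even with unlimited evictions.

The next theorem bounds what any efficient algorithm can achieve.

**Theorem 1.** *Fix $\beta\ge1$, $\epsilon>0$ and an integer $p$, with $p\ge2$ in the submodular case and $p\ge1$ in the additive case. It is NP-hard to distinguish instances with $\mathrm{OPT}=q$ from instances in which $G_m(S)\le(\alpha+\epsilon)q$ for all $|S|\le\beta\ell$. This holds even if all functions share one $p$-extendible system whose independent sets have at most $q$ items. In the submodular case, coverage functions suffice.*

On these instances $G_m$ can be evaluated in polynomial time. Hence no randomized polynomial-time algorithm has expected ratio $\alpha+\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$, even if it only has to output $S$.

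**Independent sampling.** The same constant measures the loss from replacing a distribution over feasible sets by a product distribution.

**Theorem 2.** *Let $\beta=1$, and let $O$ be a random member of a $p$-system $\mathcal I$. Let $R$ contain each item $x$ independently with probability $\Pr(x\in O)$. Every monotone submodular (respectively, additive) $f:2^\Omega\to\mathbb R_+$ satisfies*
$$\mathbb E\max_{T\in\mathcal I(R)}f(T)\ \ge\ \alpha\,\mathbb Ef(O).$$
*For the values of $p$ in Theorem 1, the constant cannot be increased.*

Both theorems are proved in Appendix A.

## 4. Algorithm

Our algorithm, LookaheadGreedy, keeps a fractional vector for each function. A subroutine, Sweep, rounds each vector to an independent set and reports a direction in which to move the vector.

Fix $\epsilon\in(0,1)$. If $\ell<16\beta/\epsilon^2$, we solve the problem exactly by enumerating all sets of at most $\ell$ items and their subsets. Otherwise, put
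$$L=\Big\lceil\frac{24\beta pnm}{\epsilon}\Big\rceil,\qquad \delta=\frac\beta L,\qquad\lambda=1-p\delta,$$
$$K=\Big\lceil\frac{4nm}\epsilon\Big\rceil^2,\qquad N=\Big\lceil\frac1{\delta^2}\ln\frac{2n3^{nL}}\delta\Big\rceil .$$

**Cells.** Consider one function $f$, its constraint $\mathcal I$ and any $y\in[0,1]^\Omega$. Fix an order on $\Omega$. A *cell* is a pair $(j,x)\in[L]\times\Omega$. Cells are ordered first by $j$ and then by $x$. A *$y$-array* $\xi$ assigns independent bits to the cells, with $\Pr(\xi_{j,x}=1)=\delta y(x)$.

For any array of bits, let $R_{j,x}$ be the set of items $z\ne x$ that have a $1$ in some cell preceding $(j,x)$. Define
$$W_{j,x}=\Delta(x,R_{j,x}),\qquad Y_{j,x}=\delta\sum_{k=j}^L\lambda^{k-j}W_{k,x},\qquad Y_{L+1,x}=0.$$
These quantities lie in $[0,1]$ and do not depend on the bits of $x$. For $j\le L$ they satisfy
$$Y_{j,x}-Y_{j+1,x}=\delta\,(W_{j,x}-pY_{j+1,x})\le\delta.\tag{1}$$

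**Priorities.** Sweep opens the cells of each item in increasing order. A *state* $s$ records, for each $x$, a pointer $u(x)\in[L+1]$ and the $u(x)-1$ bits of $x$ opened so far.

Given another array $\zeta$, the *completion* $s\circ\zeta$ is the array in which the bits of $x$ are its opened bits followed by $\zeta_{1,x},\dots,\zeta_{L-u(x)+1,x}$. Thus the bits taken from $\zeta$ shift forward when the pointer advances. Sweep draws independent $y$-arrays $\zeta^1,\dots,\zeta^N$ once, at the start. The *priority* of $x$ in state $s$ is
$$\hat\phi_s(x)=\frac1N\sum_{\nu=1}^NY_{u(x),x}(s\circ\zeta^\nu).$$

Sweep also maintains an independent set $T$. An item $x$ is *free* if $x\notin T$ and $T\cup\{x\}\in\mathcal I$, and *closed* otherwise. Closed items stay closed, but their cells are still opened.

**Coefficients.** In the additive case, put $a_k=\lambda^{k-1}$. In the submodular case, define $a_L,\dots,a_1$ in this order by
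$$a_k+\delta\sum_{j=k}^La_j=\lambda^{k-1}.\tag{2}$$

**Algorithm 1** Sweep$(f,\mathcal I,y,\xi)$

1. Draw $\zeta^1,\dots,\zeta^N$ independently of $\xi$. Set $T=\emptyset$, and $u(x)=1$, $b(x)=0$ for all $x$. Below, $s$ always denotes the current state.
2. While some cell is unopened, perform one *sweep*:
   - Set the threshold $\theta=\max\{\hat\phi_s(x):u(x)\le L\}$, and set $D=\emptyset$.
   - While some $x\notin D$ has $u(x)\le L$ and $\hat\phi_s(x)\ge\theta$, take the first such $x$ and perform one *step*:
     - Open the cell $(u(x),x)$ of $\xi$.
     - If its bit is $1$ and $x$ is free, add $x$ to $T$. Set $b(z)=\theta$ for every item $z$ that this closes, including $x$.
     - Increase $u(x)$ by one and add $x$ to $D$.
3. Return $T$ and the vector $h$ given by $h(x)=\delta\sum_ka_kW_{k,x}(\xi)-b(x)$.

The outer loop works in the convex set
$$Q=\Big\{(y_1,\dots,y_m)\in([0,1]^\Omega)^m:\ \sum_{x}\max_iy_i(x)\le\ell\Big\},$$
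which does not involve the constraints $\mathcal I_i$.

**Algorithm 2** LookaheadGreedy

1. Set $y_1=\dots=y_m=0$.
2. Repeat $K$ times:
   - Draw independent uniform $\omega_{j,x}\in[0,1]$. For each $i$, let $\xi^i_{j,x}=1$ exactly when $\omega_{j,x}<\delta y_i(x)$.
   - Compute $(T_i,h_i)=$ Sweep$(f_i,\mathcal I_i,y_i,\xi^i)$ for each $i$.
   - Give each $x\in\bigcup_iT_i$ the credit $w(x)=\frac1m\sum_{i:x\in T_i}\Delta_i(x,\{z\in T_i:z<x\})$.
   - Let $S$ consist of the $\lfloor\beta\ell\rfloor$ items of largest credit, or all of $\bigcup_iT_i$ if it has fewer. Record $S$ and the sets $T_i\cap S$.
   - Replace $(y_i)_i$ by the Euclidean projection of $(y_i+h_i/\sqrt K)_i$ onto $Q$.
3. Return the record with the largest $\sum_if_i(T_i\cap S)$.

**Why does LookaheadGreedy work?** In a $p$-system, $t$ insertions close at most $pt$ items of any independent set. This lets us charge closed items to inserted ones, provided that insertions happen in decreasing order of priority.

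The obstacle is that priorities can rise. When an opened bit turns out to be $0$, similar items become more valuable. However, an item's priority cannot rise if its own pointer moves by one and no other pointer moves by more than one. Each sweep is arranged to have this property, so the thresholds never increase. The resulting bound on $f(T)$ has an error term that is linear in the unknown optimal solution, and the gradient steps make this term small on average.

**Theorem 3.** *For every $p\ge1$, LookaheadGreedy returns a set $S$ with $|S|\le\beta\ell$ and sets $T_i\in\mathcal I_i(S)$ such that*
$$\mathbb E\,G_m(S)\ \ge\ \mathbb E\,\frac1m\sum_{i=1}^mf_i(T_i)\ \ge\ (\alpha-\epsilon)\,\mathrm{OPT}.$$
*For fixed $\beta$ and $\epsilon$, its running time is polynomial in $n$, $m$ and $p$.*

For $p=\beta=1$, the submodular ratio is that of Stan et al. (2017) up to $\epsilon$. Their algorithm is deterministic and much faster in that case. The improvement lies in the class of constraints, and in the optimality of the ratio for every integer $p\ge2$.

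The guarantee also transfers to functions drawn from an unknown distribution. If their values lie in $[0,1]$, Hoeffding's inequality and a union bound show that $m=O((\beta\ell\log n+\log(1/\eta))/\epsilon^2)$ samples estimate the expected value of every set of at most $\beta\ell$ items within $\epsilon$, with probability $1-\eta$. This is the argument of Stan et al. (2017, Theorem 1), and it uses nothing about the constraint.

## 5. Analysis

We first analyze one call of Sweep. Lemmas 1 and 2 hold for all values of the random bits.

**Lemma 1.** *Throughout a sweep with threshold $\theta$, all priorities are at most $\theta+\delta$. At its end, all priorities are at most $\theta$. In particular, the thresholds are nonincreasing.*

*Proof.* Let $s$ be the state at the start of the sweep, with pointers $u$. All priorities in $s$ are at most $\theta$, since an item with no unopened cell has priority $0$. Let $s'$ be the state after any step of the sweep. In passing from $s$ to $s'$, the pointers of items in $D$ have advanced by one and the others are unchanged.

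Fix $\zeta=\zeta^\nu$. Use unprimed symbols for $s\circ\zeta$ and primed symbols for $s'\circ\zeta$. If $s\circ\zeta$ has a $1$ in cell $(j,z)$ with $j<L$, then $s'\circ\zeta$ has a $1$ in $(j,z)$ or in $(j+1,z)$. Hence $R'_{k+1,x}\supseteq R_{k,x}$ for all $k<L$. Submodularity gives $W'_{k+1,x}\le W_{k,x}$, and so, for $j\le L$,
$$Y'_{j+1,x}=\delta\sum_{k=j}^{L-1}\lambda^{k-j}W'_{k+1,x}\le Y_{j,x}.$$
By (1), we also have $Y'_{j,x}\le Y_{j,x}+\delta$. Taking $j=u(x)$ and averaging over $\nu$ yields
$$\hat\phi_{s'}(x)\le\hat\phi_s(x)\quad(x\in D),\qquad \hat\phi_{s'}(x)\le\hat\phi_s(x)+\delta\quad(x\notin D),$$
where the case $u(x)=L+1$ is trivial. This proves the first claim.

When the sweep ends, each item outside $D$ has priority below $\theta$ or has no unopened cell. Together with the bound for $D$, this proves the second claim. □

The next lemma is the classical counting argument for greedy algorithms on $p$-systems.

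**Lemma 2.** *At termination, $\sum_{x\in O}b(x)\le p\sum_{x\in T}b(x)$ for every $O\in\mathcal I$.*

*Proof.* For $\tau>0$, let $C=\{x:b(x)\ge\tau\}$. By Lemma 1, the sweeps with threshold at least $\tau$ form an initial segment of the run. At the end of this segment, the current solution is $T\cap C$ and every item of $C$ is closed. Thus $T\cap C$ is a base of $C$, and $|O\cap C|\le p|T\cap C|$. Integrate over $\tau$. □

Define
$$v_k(x)=\mathbb E\,W_{k,x}(\xi),\qquad d_k=\langle y,v_k\rangle,\qquad \Psi=\sum_xy(x)\,\mathbb E\,Y_{1,x}(\xi)=\delta\sum_{k=1}^L\lambda^{k-1}d_k.$$
Let $\phi_s(x)$ be the expectation of $Y_{u(x),x}(s\circ\zeta)$ over a $y$-array $\zeta$. Call $\zeta^1,\dots,\zeta^N$ *accurate* if $|\hat\phi_s(x)-\phi_s(x)|\le\delta$ for all states $s$ and items $x$. There are at most $3^{nL}$ states. By Hoeffding's inequality, accuracy fails with probability at most $2n3^{nL}e^{-2N\delta^2}\le\delta$.

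**Lemma 3.** *Fix accurate $\zeta^1,\dots,\zeta^N$. For every $O\in\mathcal I$, with expectations taken over $\xi$,*
$$\mathbb Ef(T)\ge\Psi+\mathbb E\langle b,\mathbf 1_O-y\rangle-2(p+1)n\delta.$$

*Proof.* Every sweep opens a cell, so the run terminates after exactly $nL$ steps. The next cell to be opened is determined by the bits already seen. Given the history, the unopened bits therefore have their original independent distribution. Write $\mathbb E_s$ for expectation conditional on a history ending in state $s$. The bits of one item are identically distributed, so $\phi_s(z)=\mathbb E_sY_{u(z),z}(\xi)$.

Consider the potential
$$Z=\sum_{z\text{ free}}y(z)\phi_s(z).$$
It starts at $\Psi$, because $f$ ignores the items that are closed initially. It ends at $0$.

Suppose a step opens $(j,x)$ under threshold $\theta$ and moves from $s$ to $s'$. The potential decreases by
$$\sum_{z\text{ free before the step}}y(z)\big(\phi_s(z)-\phi_{s'}(z)\big)+\sum_{z\text{ closed by the step}}y(z)\phi_{s'}(z).\tag{3}$$
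In the second sum, Lemma 1 and accuracy give $\phi_{s'}(z)\le\theta+2\delta=b(z)+2\delta$.

In the first sum, each term with $z\ne x$ has conditional mean zero, since the pointer of $z$ does not move. If $x$ is free, there is one more term. By (1), accuracy and the choice of $x$,
$$\mathbb E_sY_{j+1,x}\ge\phi_s(x)-\delta\ge\theta-2\delta.$$
Using (1) again, the conditional mean of the term for $x$ is
$$\delta y(x)\,\mathbb E_s[W_{j,x}-pY_{j+1,x}]\le\mathbb E_s\big[\xi_{j,x}\,(W_{j,x}-p\theta+2p\delta)\big].$$
Here we used that, given the history, $\xi_{j,x}$ has mean $\delta y(x)$ and is independent of $W_{j,x}$. The free item $x$ is inserted exactly when $\xi_{j,x}=1$, and then $b(x)=\theta$.

For $x\in T$, let $(j(x),x)$ be the cell at which $x$ was inserted. Summing the expectation of (3) over all steps gives
$$\Psi\le\mathbb E\sum_{x\in T}\big(W_{j(x),x}-pb(x)\big)+\mathbb E\langle b,y\rangle+2(p+1)n\delta.\tag{4}$$
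Order $T$ according to the cells $(j(x),x)$. All predecessors of $x$ in this order belong to $R_{j(x),x}$, so submodularity gives $\sum_{x\in T}W_{j(x),x}\le f(T)$. Substituting this bound and Lemma 2 into (4) proves the claim. □

It remains to compare $\Psi$ with $f(O)$. Let $g=\delta\sum_ka_kv_k$.

**Lemma 4.** *The coefficients satisfy $a_k\ge0$ and $\alpha\le\delta\sum_ka_k\le1$. Moreover, for every $O\subseteq\Omega$,*
$$\Psi+\langle g,\mathbf 1_O-y\rangle\ge\alpha f(O).$$

*Proof.* In the additive case, $\delta\sum_ka_k=(1-\lambda^L)/p\in[\alpha,1]$. Also $v_k(x)=f(\{x\})$ and $\Psi=\langle g,y\rangle$, so the left side equals $(\delta\sum_ka_k)f(O)$.

In the submodular case, put $\Gamma_k=\delta\sum_{j\ge k}a_j$, with $\Gamma_{L+1}=0$. Equation (2) gives
$$(1+\delta)a_k=\lambda^{k-1}-\Gamma_{k+1},\qquad(1+\delta)\Gamma_k=\Gamma_{k+1}+\delta\lambda^{k-1}.$$
Thus $a_L\ge0$. If $a_{k+1}\ge0$, then $\Gamma_{k+1}\le\lambda^k$ by (2), and hence $a_k\ge0$. Solving the second recurrence,
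$$\Gamma_1=\delta\sum_{k=1}^L\frac{\lambda^{k-1}}{(1+\delta)^k}=\frac1{p+1}\Big(1-\Big(\frac{1-p\delta}{1+\delta}\Big)^L\Big).$$
Since $p\ge1$,
$$\ln\frac{1-p\delta}{1+\delta}\le-p\delta-\frac{p^2\delta^2}2-\delta+\frac{\delta^2}2\le-(p+1)\delta.$$
Therefore $\alpha\le\Gamma_1\le1$.

Let $R_k$ be the set of items with a $1$ among their first $k$ bits of $\xi$. Adding these items in the order of the cells shows that $f(R_k)\le\sum_{j\le k}\sum_x\xi_{j,x}W_{j,x}$. Hence $\mathbb Ef(R_k)\le\delta\sum_{j\le k}d_j$. As $R_{k,x}\subseteq R_k$, monotonicity and submodularity give $f(O)\le f(R_k)+\sum_{x\in O}W_{k,x}$. Taking expectations,
$$f(O)\le\delta\sum_{j\le k}d_j+d_k+\langle v_k,\mathbf 1_O-y\rangle.$$
Multiply by $\delta a_k$ and sum over $k$. By (2), the coefficient of $d_j$ is $\delta(\Gamma_j+a_j)=\delta\lambda^{j-1}$. We obtain $\Gamma_1f(O)\le\Psi+\langle g,\mathbf 1_O-y\rangle$. □

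*Proof of Theorem 3.* We may assume $\ell\ge16\beta/\epsilon^2$, since otherwise the enumeration is exact.

Consider one call of Sweep and any $O\in\mathcal I$. By Lemma 4, $h\in[-1,1]^\Omega$. For fixed $\zeta^1,\dots,\zeta^N$ we have $\mathbb Eh=g-\mathbb Eb$. If these arrays are accurate, Lemmas 3 and 4 show that
$$f(T)+\langle h,\mathbf 1_O-y\rangle-\alpha f(O)$$
has mean at least $-2(p+1)n\delta$. This quantity is always at least $-2n$, and accuracy fails with probability at most $\delta$. Consequently, for every $y\in[0,1]^\Omega$,
$$\mathbb E\big[f(T)+\langle h,\mathbf 1_O-y\rangle\big]\ge\alpha f(O)-6pn\delta.\tag{5}$$

Let $S^*$ be an optimal solution, and let $O_i$ maximize $f_i$ over $\mathcal I_i(S^*)$. Then $\mathbf y^*=(\mathbf 1_{O_i})_i$ lies in $Q$. Write $\mathbf y^t$ and $\mathbf h^t$ for the stacked vectors in iteration $t$. As in Zinkevich (2003), projection does not increase the distance to $\mathbf y^*$, so
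$$\|\mathbf y^{t+1}-\mathbf y^*\|^2\le\|\mathbf y^t-\mathbf y^*\|^2-\frac2{\sqrt K}\langle\mathbf h^t,\mathbf y^*-\mathbf y^t\rangle+\frac{mn}K.$$
Since $\|\mathbf y^1-\mathbf y^*\|^2\le mn$, summation gives $\sum_t\langle\mathbf h^t,\mathbf y^*-\mathbf y^t\rangle\le mn\sqrt K$.

Given the earlier iterations, each $\xi^i$ is a $y_i$-array, so (5) applies to every call. Averaging over $i$ and $t$, and using $\mathrm{OPT}\ge1/m$,
$$\frac1K\sum_{t=1}^K\mathbb E\,\frac1m\sum_{i=1}^mf_i(T_i^t)\ge\alpha\,\mathrm{OPT}-6pn\delta-\frac n{\sqrt K}\ge\Big(\alpha-\frac\epsilon2\Big)\mathrm{OPT}.\tag{6}$$

Next we bound the loss from restricting to $S$ in one iteration. For $X\subseteq\bigcup_iT_i$, submodularity gives
$$\sum_{x\in X}w(x)\le\frac1m\sum_if_i(T_i\cap X)\le G_m(X).$$
The first inequality is an equality for $X=\bigcup_iT_i$, so the loss is at most the total credit of the discarded items. Any $\ell$ items have total credit at most $\mathrm{OPT}$. Hence each discarded item has credit at most $\mathrm{OPT}/\ell$.

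Let $M$ count the items $x$ with $\omega_{j,x}<\delta\max_iy_i(x)$ for some $j$. Then $|\bigcup_iT_i|\le M$. Given the earlier iterations, $M$ is a sum of independent indicators whose mean, and hence variance, is at most $L\delta\ell=\beta\ell$. The expected number of discarded items is therefore at most
$$\mathbb E|M-\mathbb EM|+1\le\sqrt{\beta\ell}+1\le2\sqrt{\beta\ell}.$$
The expected loss is at most $2\sqrt{\beta/\ell}\,\mathrm{OPT}\le\frac\epsilon2\mathrm{OPT}$. By (6), the average record has expected value at least $(\alpha-\epsilon)\mathrm{OPT}$, and so does the best record. Every record is feasible by construction.

Finally, $L$, $K$ and $N$ are polynomial in $n,m,p,\beta$ and $1/\epsilon$. Each call of Sweep has $nL$ steps, and computing all priorities in a step takes $O(nLN)$ function evaluations. Each projection is a convex quadratic program with $O(mn)$ variables and linear constraints. □

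## 6. Conclusions

The guarantee of Stan et al. (2017) extends to all $p$-systems, although their replacement method does not. For each integer $p\ge2$, the ratio $\frac{1-e^{-(p+1)}}{p+1}$ is the exact approximation threshold of two-stage submodular maximization over both $p$-systems and $p$-extendible systems, assuming $\mathrm{NP}\ne\mathrm{RP}$. Our hardness result does not cover non-integer $p$, or submodular functions under narrower classes such as intersections of $p$ matroids. We have not tried to optimize the running time.

## References

Aggarwal, G., Goel, G., Karande, C., and Mehta, A. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*, 2011.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

Balkanski, E., Mirzasoleiman, B., Krause, A., and Singer, Y. Learning sparse combinatorial representations via two-stage submodular maximization. In *ICML*, 2016.

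Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

Feige, U. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.

Feldman, M., Harshaw, C., and Karbasi, A. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 1978.

MacRury, C., Nuti, P., and Vondrák, J. Prophet inequalities and online contention resolution for matchoids. *arXiv:2609.20939*, 2026.

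Mestre, J. Greedy in approximation algorithms. In *ESA*, 2006.

Mitrovic, M., Kazemi, E., Zadimoghaddam, M., and Karbasi, A. Data summarization at scale: A two-stage submodular approach. In *ICML*, 2018.

Nikolaou, I., Stouras, M., Ioannidis, S., and Terzi, E. Online two-stage submodular maximization. *arXiv:2510.19480*, 2025.

Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

Stan, S., Zadimoghaddam, M., Krause, A., and Karbasi, A. Probabilistic submodular maximization in sub-linear time. In *ICML*, 2017.

Tang, S. Data summarization beyond monotonicity: Non-monotone two-stage submodular maximization. *arXiv:2309.05183*, 2023.

Yan, Q. Mechanism design via correlation gap. In *SODA*, 2011.

Yang, R., Gu, S., Gao, C., Wu, W., Wang, H., and Xu, D. A constrained two-stage submodular maximization. *Theoretical Computer Science*, 2021.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

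Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Omitted Proofs

Both proofs use the following constraint. Give each item one of $q$ colors, and fix a symmetric *compatibility* relation that holds only between items of different colors. The *colored system* consists of all sets of pairwise compatible items. In the submodular case, where $q=p+1\ge3$, it also contains every pair of items of the same color.

**Lemma 5.** *A colored system is $p$-extendible, and its members have at most $q$ items.*

*Proof.* The size bound and closure under subsets are immediate. Let $A\subseteq B\in\mathcal I$, $x\notin B$ and $A\cup\{x\}\in\mathcal I$. If $|B\setminus A|\le p$, remove all of $B\setminus A$.

Otherwise $q=p+1$, $A=\emptyset$ and $|B|=p+1\ge3$. Then $B$ has one item of each color. Removing the $p$ items whose color differs from that of $x$, and adding $x$, leaves an independent pair. □

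*Proof of Theorem 1.* A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\gamma>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges.

*Construction.* Let $\Omega=[q]\times U\times\Sigma_U$ and $\ell=q|U|$. The item $(c,u,a)$ has color $c$. Items $(c,u,a)$ and $(c',u',a')$ are compatible if $c\ne c'$ and $\pi_{uv}(a)=\pi_{u'v}(a')$ for every common neighbor $v$ of $u$ and $u'$. All functions share the resulting colored system.

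Fix a large integer $t$, and make the following uniform choices:

- a vertex $v\in V$;
- independent neighbors $u_{c,j}$ of $v$, one for each $(c,j)\in[q]\times[t]$;
- independent maps $\psi_c:\Sigma_V\to[t]$, one for each $c\in[q]$.

Put
$$X=\big\{(c,u_{c,j},a):\ c\in[q],\ j\in[t],\ \psi_c(\pi_{u_{c,j}v}(a))=j\big\}.$$
In the submodular case, let $f(T)$ be the number of colors in $T\cap X$, which is a coverage function. In the additive case, let $f(T)=|T\cap X|$. We include one function for each outcome of the choices. The outcomes are equally likely and polynomially many.

*Completeness.* Suppose $\sigma$ satisfies all edges. Let $S=\{(c,u,\sigma(u)):c\in[q],u\in U\}$, so that $|S|=\ell$. Given an outcome, put $u_c=u_{c,\psi_c(\sigma(v))}$. The $q$ items $(c,u_c,\sigma(u_c))$ lie in $S\cap X$ and are pairwise compatible. Hence $G_m(S)=q$, which is the largest possible value.

*Soundness.* Suppose no labeling satisfies more than a $\gamma$ fraction of the edges, and let $|S|\le\beta\ell$. Define
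$$S_{c,u}=\{a:(c,u,a)\in S\},\qquad P_{c,j}=\pi_{u_{c,j}v}(S_{c,u_{c,j}}),\qquad M=\sum_{c,j}|S_{c,u_{c,j}}|.$$
Each $u_{c,j}$ is uniform on $U$, so $\mathbb EM=t|S|/|U|\le\beta qt$. Fix $\Lambda>0$. Call the choice of $v$ and its neighbors *good* if $M\le\Lambda$ and the sets $P_{c,j}$ are pairwise disjoint.

Fix $(c,j)\ne(c',j')$. Let $\mu$ be the probability that $P_{c,j}$ meets $P_{c',j'}$ while both underlying lists have at most $\Lambda$ labels. Construct a random labeling as follows. Give each $u$ a uniform label from $S_{c,u}$. For each $v$, choose a uniform neighbor $u'$, and give $v$ the image under $\pi_{u'v}$ of a uniform label from $S_{c',u'}$. Use arbitrary labels when lists are empty. This labeling satisfies an expected fraction at least $\mu/\Lambda^2$ of the edges, so $\mu\le\Lambda^2\gamma$.

By Markov's inequality and a union bound, the choice fails to be good with probability at most
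$$\kappa=\frac{\beta qt}\Lambda+(qt)^2\Lambda^2\gamma.$$

Condition on a good choice. Items of different colors in $S\cap X$ have different projections at $v$, so they are incompatible. Every independent subset of $S$ therefore has value at most $1$, and value $0$ if $S\cap X=\emptyset$.

The intersection $S\cap X$ is empty exactly when no $\psi_c$ maps a member of $P_{c,j}$ to $j$, for any $j$. Since the sets $P_{c,j}$ are disjoint, this has probability
$$(1-1/t)^{\sum_{c,j}|P_{c,j}|}\ge(1-1/t)^M.$$
By Jensen's inequality,
$$G_m(S)\le q\kappa+1-\mathbb E(1-1/t)^M\le q\kappa+1-(1-1/t)^{\beta qt}.$$
Choose $t$ so that $(1-1/t)^{\beta qt}\ge e^{-\beta q}-\epsilon/2$. Then choose $\Lambda$, and finally $\gamma$, so that $\kappa\le\epsilon/2$. This gives $G_m(S)\le(\alpha+\epsilon)q$. □

*Proof of Theorem 2.* Normalize $f$ as in Section 2, and put $y(x)=\Pr(x\in O)$. The proof of (5) applies to every integer $L>p$, with $\delta=1/L$ and the corresponding $\lambda$ and $N$.

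Run Sweep independently of $O$ and average (5) over $O$. The inner product vanishes because $\mathbb E\mathbf 1_O=y$. Hence $\mathbb Ef(T)\ge\alpha\,\mathbb Ef(O)-6pn/L$. The set $T$ lies in $R_L$, which contains each $x$ independently with probability at most $L\delta y(x)=y(x)$. We can therefore couple $R_L$ to be a subset of $R$. Letting $L\to\infty$ proves the inequality.

For tightness, take $\Omega=[q]\times[r]$. Give $(c,j)$ the color $c$, and let distinct items be compatible when their second coordinates agree. Let $\mathcal I$ be the colored system. Let $f$ count colors in the submodular case and items in the additive case. Take $O=[q]\times\{j\}$ for a uniform $j$, so that $f(O)=q$ and $R$ contains each item with probability $1/r$.

With probability at least $1-q^2/r$, the set $R$ contains no compatible pair. Its best value is then $1$ if $R\ne\emptyset$, and $0$ otherwise. Thus
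$$\mathbb E\max_{T\in\mathcal I(R)}f(T)\le1-(1-1/r)^{qr}+q^3/r,$$
and the right side tends to $1-e^{-q}=\alpha q$ as $r\to\infty$. □
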